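\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\Per}{Per}

\title{Anisotropic Total Variation Denoising of 2D Bar Codes\\ and Random Young Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 2D bar code is corrupted by independent pixel noise and restored by minimizing, over binary images, the anisotropic total variation plus an $L^1$ fidelity term. We determine which pixels come out wrong. We find a window for the fidelity parameter, with sharp constants at both ends, in which the number of wrong pixels stays bounded in probability as the resolution grows, however strong the noise. These pixels form random Young diagrams at the corners of the code, and their limit law does not depend on the parameter. For noise of large amplitude $a$, a diagram fills the region $x_1x_2\lesssim a^2\log^{3/2}\min(x_1,x_2)$, contains on the order of $a^2\log^{5/2}a$ pixels, and is empty with probability $\exp(-\Theta(\log^{7/2}a))$. No tuning of the parameter improves the limiting probability of a perfect reconstruction.
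\end{abstract}

\section{Introduction}

A matrix bar code, such as a QR code, is a finite nonempty set $S\subset\Z^2$ of black unit squares, called \emph{modules}, on a white background. A camera sees it in a rectangular frame $\Omega\subset\Z^2$, which leaves a margin of at least one module around $S$, and resolves each module into $p\times p$ pixels. We write $S_p,\Omega_p\subset\Z^2$ for the corresponding sets of pixels and $f:\Omega_p\to\mathbb{R}$ for the noisy signal. This article describes the mistakes that are made when $S_p$ is restored from $f$ by total variation minimization.

Choksi, van Gennip and Oberman \cite{CGO} adapted the Rudin-Osher-Fatemi functional \cite{ROF} to this task by pairing the anisotropic total variation $\int|u_x|+|u_y|$ with the $L^1$ fidelity term of \cite{CE}. On binary images $u=\chi_E$, $E\subset\Omega_p$, their functional is
\[
\overline{F_1}(E):=\frac1p\Per(E)+\frac{\lambda}{p^2}\sum_{x\in\Omega_p}|\chi_E(x)-f(x)|,
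\]
where $\Per(E)$ counts the nearest neighbor pairs of $\Z^2$ with exactly one member in $E$. It can be minimized by a minimum cut \cite{GPS} or through a convex relaxation \cite{CEN}, called $F_2$ in \cite{CGO}. It is proved in \cite{CGO} that a clean code is returned unchanged if $\lambda>4$. In the experiments reported there, even heavy Gaussian noise left only a handful of wrong pixels, and the effect of noise on the threshold for $\lambda$ is proposed as a topic for further study.

Let $D:=E\triangle S_p$ be the set of wrong pixels. Then $p\big(\overline{F_1}(E)-\overline{F_1}(S_p)\big)$ equals
\begin{equation}\label{eq:H}
H(D):=\Delta(D)+\frac\lambda p X(D),\qquad \Delta(D):=\Per(S_p\triangle D)-\Per(S_p),\qquad X(D):=\sum_{x\in D}X_x,
\end{equation}
where $X_x$ is the increase of $|\chi_E(x)-f(x)|$ caused by getting the pixel $x$ wrong. We assume that the $X_x$ are independent copies of a variable $X$ with mean $\mu>0$ and variance $\sigma^2$, that $\Pp(X<0)>0$, and that
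\begin{equation}\label{eq:subg}
\E\exp\big((X-\mu)^2/(\beta\sigma)^2\big)\le2
\end{equation}
for some $\beta$. We put $\delta:=\mu/\sigma$ and $\varphi(s):=\E e^{-sX}$, and we let $\theta$ be the unique positive root of $\varphi(\theta)=1$. Thus $\varphi<1$ on $(0,\theta)$. There are three main examples, in which $\xi_x$ are independent standard Gaussians.
\begin{itemize}
\item \emph{Gaussian noise}, $f=\chi_{S_p}+a\xi$. Here $X$ has the law of $1-2a\xi$ clipped to $[-1,1]$, and $\mu=\int_0^1\Pp(|a\xi|\le y)\,dy$.
\item \emph{Impulse noise}, which flips each pixel with probability $\tau\in(0,\frac12)$. Here $X=\pm1$, $\mu=1-2\tau$ and $\theta=\log\frac{1-\tau}\tau$.
\item \emph{Thresholded least squares}. Let $f=\chi_{S_p}+a\xi$ and let $u$ minimize $\sum_{x\sim y}|u(x)-u(y)|+\frac\lambda p\sum_{\Omega_p}(u-f)^2$, with $u=0$ off $\Omega_p$. Then $\{u>\frac12\}\triangle S_p$ minimizes \eqref{eq:H} with $X=1-2a\xi$ \cite{Ch}. Here $\mu=1$ and $\theta=1/(2a^2)$.
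\end{itemize}
For $a\ge1$ or $\tau\ge\frac14$ we can take $\beta$ to be an absolute constant, and $\delta$ is comparable to $1/a$ or to $1-2\tau$.

We ask four questions.
\begin{enumerate}
\item Which pixels come out wrong?
\item For which $\lambda$ does their number stay bounded as $p\to\infty$?
\item How do the size and the shape of the error depend on the noise amplitude?
\item Can $\lambda$ be tuned so that no pixel is wrong?
\end{enumerate}

The answers rest on a degeneracy of the anisotropic total variation. It does not round corners, but it does not protect them either: chipping a staircase off a corner leaves the perimeter unchanged. Let $\lambda^*\in(0,4]$ be the threshold for the clean code (cf. \eqref{eq:lambdastar}) and suppose that $\lambda=\lambda_p$ satisfies
\begin{equation}\label{eq:window}
\liminf_{p\to\infty}\lambda>\frac{\lambda^*}{\mu},\qquad \limsup_{p\to\infty}\frac{\lambda\log p}{p}<2\theta .
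\end{equation}
For instance, $\lambda=8/\mu$ will do for every code. Then such chips are the only errors, and each is a Young diagram that minimizes $X(Y)$ in a quadrant of independent variables (Theorem~\ref{thm:main}). This answers Question 1. Both constants in \eqref{eq:window} are sharp (Theorem~\ref{thm:sharp}), which answers Question 2. Question 3 is treated in Theorem~\ref{thm:shape} and Corollary~\ref{cor:count}: a chip is bounded by a hyperbola with a logarithmic correction and has on the order of $\delta^{-2}\log^{5/2}(1/\delta)$ pixels. The answer to Question 4 is no. For a code with $N$ corners, the probability that some $\lambda$ gives a perfect reconstruction tends to $\exp(-\Theta(N\log^{7/2}(1/\delta)))$ (Theorem~\ref{thm:perfect} and Corollary~\ref{cor:perfect}).

\bigskip

Risk bounds for least squares total variation denoising of piecewise constant images are given in \cite{HR,CG}. The work closest to ours is that of Zhang \cite{Zhang}, who proves for that estimator, with Gaussian noise and free boundary conditions, that large errors form staircase regions attached to corners, and bounds the error at each pixel up to logarithmic factors. At fixed noise level and error threshold $\frac12$, those results apply when the weight $p/\lambda$ lies between $C\log^{7/2}p$ and $cp$, and they confine the wrong pixels to a region whose size is a power of $\log p$. We obtain the exact range of weights, which in our third example is $a^2\log p<p/\lambda<p/\lambda^*$. We also identify the error set and its limit law, remove all dependence on $p$, and find the correct powers of $\log a$.

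Several tools are borrowed. Young diagrams are the classical zero energy excitations of an Ising corner \cite{Rost,CK}. Section~\ref{sec:noisy} is a Peierls argument, and $\theta$ plays the role it has for maximal segment sums of a random walk \cite{Ig}. The dyadic boxes of Section~\ref{sec:shape} are familiar from isotonic regression \cite{CGS,HWCS}. The only deep input is the upright matching theorem \cite{Shor,LS,RT,CS}. Its exponent $3/4$ also governs the planar random field Ising model \cite{DW} and the related isoperimetric problem of \cite{COP}.

\section{Clean bar codes}\label{sec:clean}

Connectedness always refers to nearest neighbors. A neighbor pair meets at most one component of $D$, so $\Delta$ and $H$ are additive over components. A \emph{boundary pair} is a neighbor pair with exactly one member in $S_p$.

A \emph{corner} consists of a module and one of its vertices $v$, such that both modules sharing with it a side through $v$ have the opposite color. A vertex of the module grid belongs to no corner, to one corner (a \emph{simple vertex}), or to four corners (a \emph{crossing}, where the colors alternate). Let $N$ be the number of corners. At a corner we index the pixels of the module by $\{1,\dots,p\}^2$, with $(1,1)$ touching $v$. A \emph{lower set} is a set that is closed under decreasing either coordinate. A \emph{Young diagram} is a finite lower set of $\N^2=\{1,2,\dots\}^2$, possibly empty.

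Cut every module into four quarters by splitting its sides into $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$ pixels. The \emph{anchor} of a quarter is the vertex of the module that it contains. An \emph{inversion} of $D$ is a neighbor pair inside one quarter such that the pixel farther from the anchor is in $D$ and the nearer one is not. Let $b(D)$ be the number of inversions. Finally, define
\begin{equation}\label{eq:lambdastar}
\lambda^*:=\max_{E\subset\Omega,\ E\ne S}\frac{\Per(S)-\Per(E)}{|E\triangle S|}.
\end{equation}

\begin{lemma}\label{lem:per}
Let $D\subset\Omega_p$.
\begin{enumerate}
\item[(i)] $\Delta(D)\ge b(D)-4|D|/p$.
\item[(ii)] $\Delta(D)\ge-\lambda^*|D|/p$, with equality for some nonempty union of modules. Moreover $0<\lambda^*\le4$.
\item[(iii)] If $D$ is a Young diagram at a corner, with fewer than $p$ rows and columns, then $\Delta(D)=0$.
\item[(iv)] If $D$ is connected and $0<|D|<p/4$, then $\Delta(D)$ is even and $\Delta(D)\ge b(D)$. If in addition $\Delta(D)=0$, then $D$ is a Young diagram at a corner.
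\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{segment} is a maximal horizontal or vertical interval of pixels of $D$ on which $\chi_{S_p}$ is constant. Two neighbor pairs leave a segment $J$ in its own direction. Let $e(J)\in\{0,1,2\}$ be the number of them that are boundary pairs. The non-boundary pairs contribute $\sum_J(2-e(J))$ to $\Delta(D)$. A boundary pair $\{x,y\}$ contributes $-\chi_D(x)-\chi_D(y)+2\chi_D(x)\chi_D(y)$. Hence
\begin{equation}\label{eq:segments}
\Delta(D)=\sum_J\big(2-2e(J)\big)+2\,\#\{\text{boundary pairs contained in }D\}.
\end{equation}
This gives (iii).

Every inversion is a non-boundary pair leaving a segment. If $e(J)=0$, then $J$ has at most two inversions. If $e(J)=2$, it has none and $|J|\ge p$. If $e(J)=1$, it has at most one. When it has one, $J$ runs from there away from the anchor and reaches the opposite side of the module, so $|J|\ge p/2$. In all cases $2-2e(J)$, less the number of inversions of $J$, is at least $-2|J|/p$. Since $\sum_J|J|=2|D|$, we get (i).

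Taking $p=1$ in (i) shows $\lambda^*\le4$, and $E=\emptyset$ shows $\lambda^*>0$. Now let $E=S_p\triangle D$. For $o\in\{0,\dots,p-1\}^2$ put $E^o:=\{m\in\Omega:pm+o\in E\}$. Then $\sum_o|E^o\triangle S|=|D|$. Also $\sum_o\Per(E^o)\le p\Per(E)$, because every neighbor pair lies on exactly $p$ straight lattice paths of length $p$. Therefore
\[
-\Delta(D)\le\frac1p\sum_o\big(\Per(S)-\Per(E^o)\big)\le\frac{\lambda^*}p|D| .
\]
A maximizer in \eqref{eq:lambdastar} gives equality, which proves (ii).

In (iv), evenness follows from \eqref{eq:segments}, and $\Delta\ge b$ follows from (i) and integrality. No segment has $e=2$. So if $\Delta(D)=0$, all segments have $e=1$ and $D$ contains no boundary pair. Being connected, $D$ then has one color. It touches only one vertical and one horizontal line of the module grid, which meet at a vertex $v$. Every segment ends on one of these lines at a boundary pair. Thus $D$ is a union of Young diagrams at corners with vertex $v$. Two such corners have different colors or are diagonally opposite, so only one occurs.
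\end{proof}

By (ii), $\lambda^*$ is the exact threshold for a clean code at every resolution. The bound $\lambda^*\le4$ is that of \cite{CGO}. What we need in addition is the term $b(D)$ in (i).

\section{Minimizers of $\overline{F_1}$ for noisy bar codes}\label{sec:noisy}

The number of connected sets of size $n$ grows exponentially, so a naive union bound works only for weak noise. Sets with few inversions, however, are locally Young diagrams, and these are subexponentially many. We use Euler's product in the form
\begin{equation}\label{eq:euler}
\sum_Ye^{-\alpha|Y|/2}=\prod_{k\ge1}(1-e^{-\alpha k/2})^{-1}\le e^{\pi^2/(3\alpha)}\qquad(\alpha>0).
\end{equation}

\begin{lemma}\label{lem:count}
There is an absolute constant $K$ with the following property. Let $0<\alpha\le1$, $p\ge K\alpha^{-2}$ and $\gamma\ge K\alpha^{-4}$. Then for every pixel $x$ and every $n\ge1$,
\[
\sum_{A\ni x\text{ connected},\ |A|=n}e^{-\alpha n-\gamma b(A)}\le e^{28/\alpha-\alpha n/4}.
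\]
\end{lemma}

\begin{proof}
Let $l:=\lceil224\alpha^{-2}\rceil$ and take $K$ so large that $p\ge2l$ and $\gamma\ge4l^2$. Cut the sides of the quarters into intervals with lengths in $[l,2l]$, in the same way in every module. This gives a grid of blocks, each contained in a quarter.

For a block $B$, let $b_B$ count the inversions with both pixels in $B$. A subset of $B$ with $b_B=0$ is a Young diagram based at the corner of $B$ nearest to the anchor. There are at most $2^{4l^2}$ other subsets. Hence by \eqref{eq:euler}
\[
\sum_{A\subset B}e^{-\alpha|A|/2-\gamma b_B(A)}\le e^{\pi^2/(3\alpha)}+1\le\tfrac1{16}e^{7/\alpha}.
\]
A connected set of $n$ pixels is the trace of a walk with fewer than $2n$ steps, and $l$ consecutive pixels of a walk meet at most four blocks. So it meets a connected family of at most $k:=8n/l+4$ blocks, one of which contains $x$. Encoding these families by walks shows that there are at most $16^k$ of them. Since $b(A)\ge\sum_Bb_B(A\cap B)$, the sum in the lemma is at most $e^{-\alpha n/2}e^{7k/\alpha}\le e^{28/\alpha-\alpha n/4}$.
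\end{proof}

We now describe the limit. Given independent copies $(X_x)_{x\in\N^2}$ of $X$, call a Young diagram \emph{optimal} if it minimizes $X(Y)$ among all Young diagrams. For $0<s<\theta$,
\begin{equation}\label{eq:finite}
\sum_Y\Pp(X(Y)\le0)\le\sum_Y\varphi(s)^{|Y|}<\infty .
\end{equation}
So almost surely optimal diagrams exist and are finite in number. Attach an independent field of this kind to each of the $N$ corners. An \emph{optimal corner set} is a union of diagrams chosen as follows.
\begin{itemize}
\item At each simple vertex, take an optimal diagram.
\item At each crossing, take a color for which the sum of the two optimal values is smallest, and take an optimal diagram in each of the two modules of that color.
\end{itemize}
If $X$ has no atoms, this set is almost surely unique. Below, ``with high probability'' means with probability tending to $1$ as $p\to\infty$, for fixed $S$, $\Omega$ and law of $X$.

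\begin{theorem}\label{thm:main}
Assume \eqref{eq:window}. The $N$ fields can be coupled with the noise so that, with high probability, the minimizers of $H$ are exactly the optimal corner sets. In particular, the smallest and the largest number of wrong pixels among all minimizers converge in distribution to finite random variables. Their laws depend only on the law of $X$ and on the numbers of simple vertices and crossings.
\end{theorem}

\begin{proof}
Put $t:=p/\lambda$, so that $t\to\infty$. Call a nonempty connected set $A$ \emph{favorable} if $t\Delta(A)+X(A)\le0$. Every component of a minimizer is favorable, since otherwise we could delete it. By Markov's inequality, for $s>0$,
\begin{equation}\label{eq:markov}
\Pp(A\text{ is favorable})\le\varphi(s)^{|A|}e^{-st\Delta(A)}.
\end{equation}

\emph{Large sets.} By the first condition in \eqref{eq:window}, there are $\eta\in(0,1)$ and $\mu'<\mu$ such that $((1-\eta)\lambda^*+4\eta)/\lambda\le\mu'$ for large $p$. A convex combination of Lemma~\ref{lem:per}(i) and (ii) gives
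\[
t\Delta(A)\ge\eta t\,b(A)-\mu'|A| .
\]
Fix $s>0$ and $\alpha\in(0,1]$ with $\varphi(s)e^{s\mu'}\le e^{-\alpha}$. For large $p$, Lemma~\ref{lem:count} applies with $\gamma=s\eta t$. The expected number of favorable sets with at least $p/4$ pixels is therefore at most
\[
|\Omega|p^2\sum_{n\ge p/4}e^{28/\alpha-\alpha n/4}\to0.
\]

\emph{Small sets with $\Delta>0$.} By the second condition in \eqref{eq:window}, there are new constants $s\in(0,\theta)$ and $\eta\in(0,1)$ such that $2s(1-\eta)t\ge(1+\eta)\log p$ for large $p$. Let $|A|<p/4$ and $\Delta(A)>0$. By Lemma~\ref{lem:per}(iv), $\Delta(A)\ge\eta b(A)+(1-\eta)\Delta(A)$ and $\Delta(A)\ge2$. Only $O(p)$ pixels belong to boundary pairs, and if $A$ contains none of them then $\Delta(A)=\Per(A)\ge4$. Apply \eqref{eq:markov} and Lemma~\ref{lem:count}, with $e^{-\alpha}\ge\varphi(s)$ and $\gamma=s\eta t$. The expected number of favorable sets of this kind is
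\[
O\big(p\,e^{-2s(1-\eta)t}+p^2e^{-4s(1-\eta)t}\big)=O(p^{-\eta}).
\]

\emph{Conclusion.} Call $D$ \emph{admissible} if it is a union of Young diagrams at corners, each with fewer than $p/4$ pixels, such that at every crossing the nonempty ones lie in modules of one color. By the two steps above and Lemma~\ref{lem:per}(iv), with high probability each component of each minimizer is a diagram with fewer than $p/4$ pixels. Nonempty diagrams of different colors at a crossing would be adjacent, so each minimizer is admissible. Conversely, the components of an admissible set are its nonempty diagrams, so $H(D)=X(D)/t$ by Lemma~\ref{lem:per}(iii). Thus the minimizers of $H$ are exactly the minimizers of $X(D)$ among admissible sets.

The squares of side $\lfloor p/4\rfloor$ at the $N$ corners are disjoint. Extend the noise on each of them to a field on $\N^2$ with new independent variables. By \eqref{eq:finite}, with high probability no diagram with $p/4$ or more pixels has $X(Y)\le0$ in any of these fields. The admissible minimizers are then the optimal corner sets.
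\end{proof}

The proof also allows the noise to grow like a power of the resolution.

\begin{corol}\label{cor:finitep}
There are $c,C>0$, depending only on $\beta$, such that if $\delta\le1$, $\lambda=8/\mu$ and $p\ge C\delta^{-10}$, then the minimizers of $H$ are the optimal corner sets with probability at least $1-|\Omega|e^{-c\delta^2p}$.
\end{corol}

\begin{proof}
Rescale $X$ and $\lambda$ so that $\sigma=1$. Then $t=\delta p/8$, and \eqref{eq:subg} gives $\varphi(s)\le e^{-s\delta+Cs^2}$. Hence $\varphi(s)e^{s\delta/2}\le e^{-\alpha}$, where $s$ and $\alpha$ are small fixed multiples of $\delta$ and $\delta^2$. The hypothesis on $p$ makes Lemma~\ref{lem:count} applicable with $\gamma=st/2$. For large sets use $t\Delta\ge tb-\delta|A|/2$, for small sets with $\Delta>0$ use $\Delta\ge b/2+1$, and for the last step use \eqref{eq:euler} and $N\le4|\Omega|$. Each of the three failure probabilities is at most $C|\Omega|p^2\alpha^{-1}e^{28/\alpha}(e^{-\alpha p/16}+e^{-st})$. Finally $\delta^2p\ge\max(C\delta^{-8},p^{4/5})$, so the prefactors are absorbed.
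\end{proof}

\section{Minimizers of $\overline{F_1}$ for small and large $\lambda$}

Below the window whole regions are lost. Above it the edges fray.

\begin{theorem}\label{thm:sharp}
In each of the following cases there is $c>0$, independent of $p$, such that the conclusion holds with high probability.
\begin{enumerate}
\item[(i)] If $\limsup\lambda<\lambda^*/\mu$, every minimizer of $H$ has at least $cp^2$ pixels.
\item[(ii)] If $\liminf\lambda\log p/p>2\theta$, every minimizer of $H$ has at least $p^c$ pixels.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D^*$ be a fixed union of modules giving equality in Lemma~\ref{lem:per}(ii). By the law of large numbers, with high probability $H(D^*)\le-c'p$ and $\sum_{\Omega_p}X_x^2\le Cp^2$. Lemma~\ref{lem:per}(i), the bound $|D|\le|\Omega|p^2$ and the Cauchy-Schwarz inequality then give $H(D)\ge-C'|D|^{1/2}$ for all $D$. So a minimizer has $|D|\ge(c'p/C')^2$.

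(ii) With $t=p/\lambda$, choose $\eta\in(0,\frac13)$ such that $2\theta t\le(1-3\eta)\log p$ for large $p$. Under the probability law $e^{-\theta X}d\Pp$, the variable $X$ has mean $-\nu$, where $\nu=\varphi'(\theta)>0$. Let $I$ be a set of $n:=\lfloor(1-2\eta)\log p/(\theta\nu)\rfloor$ pixels. Under the tilted product law, the event
\[
(1-3\eta)\log p<-\theta X(I)<(1-\eta)\log p
\]
has probability tending to $1$. Undoing the tilt gives $\Pp(X(I)<-2t)\ge\frac12p^{\eta-1}$.

Take a module with a side on the boundary of $S$, and consider its row of pixels along that side. Choose on the order of $p/\log p$ intervals $I$ of length $n$ in this row, avoiding its two end pixels and at mutual distance at least $3$. By \eqref{eq:segments} each has $\Delta(I)=2$. By independence, with high probability at least $p^{\eta/2}$ of them have $H(I)<0$. A minimizer $D$ has a pixel within distance $1$ of each of these, since otherwise $H(D\cup I)=H(D)+H(I)<H(D)$.
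\end{proof}

\section{Optimal Young diagrams for strong noise}\label{sec:shape}

From now on we rescale so that $\sigma=1$, and write $X_x=\delta-W_x$ with $W_x$ centered. Constants $c,C$ depend only on $\beta$. We assume that $\delta$ is small enough in terms of $\beta$, and put $L:=\log(1/\delta)$.

We will use a standard form of the bounded differences inequality. If $\Phi$ is a function of finitely many $W_x$, Lipschitz with constant $k_x$ in $W_x$, then
\begin{equation}\label{eq:conc}
\Pp(|\Phi-\E\Phi|\ge u)\le2\exp\Big(-cu^2\Big/\sum_xk_x^2\Big).
\end{equation}
Indeed, the martingale differences of $\Phi$ are bounded by $k_x(|W_x|+1)$, so they are conditionally sub-Gaussian.

Partition $\N^2$ into the \emph{boxes} $R_{ij}:=[2^i,2^{i+1})\times[2^j,2^{j+1})$, $i,j\ge0$. We order the indices componentwise. Put $r_{ij}:=|R_{ij}|^{1/2}=2^{(i+j)/2}$, and let $M_{ij}\ge0$ be the maximum of $W(Y)$ over the lower sets $Y$ of the rectangle $R_{ij}$. By Lemma~\ref{lem:rect} in the appendix,
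\begin{equation}\label{eq:M}
c\,r_{ij}(1+i\wedge j)^{3/4}\le\E M_{ij}\le C\,r_{ij}(1+i\wedge j)^{3/4}.
\end{equation}
The \emph{predecessor} of $R_{ij}\ne R_{00}$ is the box with indices $((i-1)_+,(j-1)_+)$. A Young diagram that meets a box contains its predecessor. Every box is the predecessor of at least one and at most three boxes.

\begin{theorem}\label{thm:shape}
Write $\ell(x):=\log\min(x_1,x_2)$. For every $\kappa\ge C$, with probability at least $1-Ce^{-c\kappa^{3/2}}$, every optimal diagram $Y$ satisfies
\[
\big\{x:\ \ell(x)\ge\kappa,\ x_1x_2\le c\,\delta^{-2}\ell(x)^{3/2}\big\}\subset Y\subset\big\{x:\ x_1x_2\le C\delta^{-2}(\kappa+\ell(x))^{3/2}\big\}.
\]
\end{theorem}

\begin{proof}
\emph{The outer inclusion.} Let $\kappa\ge3$ and $\psi_{ij}:=\delta r_{ij}(\kappa+i\wedge j)^{-3/4}$. For a large constant $K>1$, consider the event
\begin{equation}\label{eq:good}
M_{ij}\le\delta r_{ij}^2/700\qquad\text{whenever }\psi_{ij}\ge K/2 .
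\end{equation}
By \eqref{eq:conc} and \eqref{eq:M}, such a box with $i\wedge j=n$ violates \eqref{eq:good} with probability at most $2\exp(-c\psi_{ij}^2(\kappa+n)^{3/2})$. The boxes with $i\wedge j=n$ form two rays, along which $\psi^2$ doubles at each step. So \eqref{eq:good} fails with probability at most $C\sum_ne^{-(\kappa+n)^{3/2}}\le Ce^{-\kappa^{3/2}}$.

Assume \eqref{eq:good} and let $Y\neq\emptyset$ be optimal. Among the boxes that $Y$ meets, let $R$ maximize $\psi$, and suppose that $\psi(R)>K$. Then $R\ne R_{00}$. Let $R'\subset Y$ be its predecessor, and let $U$ be the union of the boxes whose indices are at least those of $R'$.

Raising one index by $1$ multiplies $\psi$ by a factor between $\sqrt2\,(3/4)^{3/4}>2^{1/6}$ and $\sqrt2$. Hence $\psi(R')\ge\psi(R)/2>K/2$, and every box of $U$ that meets $Y$ is at most five steps from $R'$. There are at most $21$ such boxes. Each has area at most $32|R'|$ and is covered by \eqref{eq:good}. Therefore
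\[
W(Y\cap U)\le\tfrac{672}{700}\,\delta|R'|<\delta|Y\cap U| .
\]
So the Young diagram $Y\setminus U$ has a smaller sum $X$ than $Y$, a contradiction. Thus $\psi\le K$ on every box that $Y$ meets. For $x\in R_{ij}$ we have $x_1x_2<4r_{ij}^2$ and $i\wedge j\le\ell(x)/\log2$, which gives the outer inclusion.

\emph{The inner inclusion.} Let $d$ be a large integer, to be fixed below, and put $c_1:=2^{-2-3d/2}$. Consider a box $R_{ij}$ with
\begin{equation}\label{eq:innerbox}
n:=i\wedge j\ge d,\qquad \delta r_{ij}\le c_1n^{3/4}.
\end{equation}
Let $T$ and $I$ be the sets of indices $(i',j')\ge(i,j)$ with $i'+j'=i+j+d$ and $i'+j'<i+j+d$, respectively. Let $B$ be the set of indices in $[0,i+d]\times[0,j+d]$ that are not $\ge(i,j)$. Form $Z$ from all boxes indexed by $B\cup I$, together with a maximizing lower set in each box indexed by $T$. This is a Young diagram. With $\rho:=2^{d/2}r_{ij}$, all the boxes involved contain at most $2^{d+2}\rho^2$ pixels in total. Hence $\delta|Z|\le\rho n^{3/4}$.

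Suppose an optimal $Y$ misses $R_{ij}$. Then it misses all boxes indexed by $I\cup T$, and so
\[
W(Z\setminus Y)\ge\Xi:=\sum_TM_{i'j'}-\sum_BM_{i'j'}+\sum_{B\cup I}W(R_{i'j'}).
\]
Comparing $Y$ with $Y\cup Z$ gives $W(Z\setminus Y)\le\delta|Z|$, so $\Xi\le\rho n^{3/4}$.

On the other hand, the $d+1$ indices in $T$ have $r_{i'j'}=\rho$ and $i'\wedge j'\ge n$. Those in $B$ have $i'\wedge j'\le2n$, and summing two geometric series gives $\sum_Br_{i'j'}\le24\rho$. By \eqref{eq:M},
\[
\E\,\Xi\ge(c(d+1)-C)\rho n^{3/4}\ge2\rho n^{3/4}
\]
once $d=d(\beta)$ is large. The function $\Xi$ is $2$-Lipschitz in each variable. By \eqref{eq:conc}, the probability that some optimal diagram misses $R_{ij}$ is at most $2e^{-cn^{3/2}}$.

For each $n$ it suffices to apply this to the last box satisfying \eqref{eq:innerbox} on each of the two rays. So for $\kappa\ge d$, with probability at least $1-Ce^{-c\kappa^{3/2}}$, every optimal diagram meets all boxes that satisfy \eqref{eq:innerbox} with $n\ge\kappa$. If $x\in R_{i-1,j-1}$, then $i\wedge j\ge\ell(x)$ and $r_{ij}^2\le4x_1x_2$. The inner inclusion follows with the constant $c_1^2/4$.
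\end{proof}

\begin{corol}\label{cor:count}
With probability at least $1-Ce^{-cL^{3/2}}$, every optimal diagram satisfies
\[
c\,\delta^{-2}L^{5/2}\le|Y|\le C\delta^{-2}L^{5/2}.
\]
The expected sizes of the smallest and of the largest optimal corner set both lie between $cN\delta^{-2}L^{5/2}$ and $CN\delta^{-2}L^{5/2}$.
\end{corol}

\begin{proof}
For $\kappa=L/2$, the inner set contains all $x$ with $\delta^{-1/2}\le x_1\le\delta^{-1}$ and $\delta^{-1/2}\le x_2\le c\,\delta^{-2}L^{3/2}/x_1$. There are at least $c\,\delta^{-2}L^{5/2}$ of these.

For $\kappa\ge L$, a point of the outer set has $e^{2\ell}\le C\delta^{-2}(\kappa+\ell)^{3/2}$. Hence $\ell\le C\kappa$ and $x_1x_2\le C\delta^{-2}\kappa^{3/2}$. There are at most $C\delta^{-2}\kappa^{5/2}$ such points. Taking $\kappa=L$ proves the first claim, and integrating over $\kappa\ge L$ bounds the expected size of the largest optimal diagram. An optimal corner set consists of one optimal diagram for each simple vertex and two for each crossing, which gives the second claim.
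\end{proof}

\section{$\overline{F_1}$ and perfect recovery}

Define
\[
q:=\Pp\big(X(Y)\ge0\text{ for all }Y\big),\qquad q':=\Pp\big(X(Y)>0\text{ for all }Y\ne\emptyset\big),
\]
where $Y$ ranges over Young diagrams. For every law satisfying our assumptions, weak noise included, we have $0<q'\le q<1$. The last inequality holds because $\Pp(X<0)>0$. The first follows from \eqref{eq:finite} and Harris's inequality \cite{Harris}, by which increasing events of independent variables are positively correlated.

\begin{theorem}\label{thm:perfect}
For small $\delta$,
\[
\exp(-CL^{7/2})\le q'\le q\le\exp(-cL^{7/2}).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $C\le k\le\log_2(1/\delta)$ be an integer, and suppose that $X(Y)\ge0$ for all diagrams in $[1,2^k)^2$. For $i,j<k$, test this with the diagram made of a maximizing lower set of $R_{ij}$ and all the other boxes with indices $\le(i,j)$. This gives
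\[
\Theta_{ij}:=\frac1{r_{ij}}\Big(M_{ij}+\sum_{(i',j')\le(i,j),\ (i',j')\ne(i,j)}W(R_{i'j'})\Big)\le4\delta r_{ij}\le4 .
\]
Hence $\Theta:=\sum_{i,j<k}\Theta_{ij}\le4k^2$, whereas $\E\Theta\ge ck^{11/4}$ by \eqref{eq:M}. The Lipschitz constant of $\Theta$ in a variable from $R_{i'j'}$ is at most $\sum_{(i,j)\ge(i',j')}r_{ij}^{-1}\le12/r_{i'j'}$. The squares of these constants add up to at most $144k^2$. By \eqref{eq:conc},
\begin{equation}\label{eq:persist}
\Pp\big(X(Y)\ge0\text{ for all }Y\subset[1,2^k)^2\big)\le\exp(-ck^{11/2-2})=\exp(-ck^{7/2}).
\end{equation}
Now take $k=\lfloor\log_2(1/\delta)\rfloor$.

\emph{Lower bound.} For a box $R=R_{ij}\ne R_{00}$ with predecessor $R'$, consider the event
\[
\mathcal E_R:=\Big\{X(R')>3\max_{Y\text{ lower set of }R}\big(-X(Y)\big)\Big\}.
\]
Suppose all these events occur. Then every box has a positive sum. A nonempty diagram $Y$ contains $R_{00}$ and the predecessor of every box that it cuts. Charging each cut box to its predecessor, which receives at most three charges, shows that $X(Y)>0$. The events are increasing in the $X_x$, so Harris's inequality gives $q'\ge\prod_R\Pp(\mathcal E_R)$.

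Put $m:=i+j$ and $r:=r_{ij}$. The maximum in $\mathcal E_R$ is at most $M_{ij}$ and is independent of $X(R')$. By Markov's inequality and \eqref{eq:M},
\[
\Pp(\mathcal E_R)\ge\tfrac12\Pp\big(X(R')>C_1rm^{3/4}\big).
\]
Split $R'$, which has at least $r^2/4$ pixels, into $h:=\lceil9C_1^2m^{3/2}\rceil$ groups of at least $g:=\lfloor|R'|/h\rfloor$ pixels. For $m\ge m_0(\beta)$, the Berry-Esseen theorem shows that each group has sum at least $\sqrt g$ with probability at least $1/10$. If all of them do, then $X(R')\ge h\sqrt g\ge r\sqrt{h/8}>C_1rm^{3/4}$. Hence
\begin{equation}\label{eq:ER}
\Pp(\mathcal E_R)\ge e^{-Cm^{3/2}} .
\end{equation}
This also holds for $m<m_0$. Indeed, $\mathcal E_R$ occurs if all variables in $R\cup R'$ are positive, and $\Pp(X>0)\ge\Pp(W<0)\ge(\E|W|/2)^2\ge c$. By \eqref{eq:ER}, the boxes with $m\le4\log_2(1/\delta)$ contribute a factor of at least $e^{-CL^{7/2}}$ to the product.

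For the remaining boxes $\delta>r^{-1/2}$, so
\[
\E[X(R')-3M_{ij}]\ge r^{3/2}/4-Crm^{3/4}\ge r^{3/2}/8.
\]
By \eqref{eq:conc}, $\Pp(\mathcal E_R)\ge1-2e^{-cr}$. For small $\delta$ these boxes contribute a factor of at least $\frac12$.
\end{proof}

\begin{corol}\label{cor:perfect}
Let $P_p$ be the probability that $D=\emptyset$ minimizes $H$ for at least one $\lambda>0$. For every law of $X$ satisfying our assumptions, $P_p\to q^N$. If $\lambda$ satisfies \eqref{eq:window}, then $\emptyset$ is a minimizer with probability tending to $q^N$, and the unique minimizer with probability tending to $(q')^N$. Moreover, whenever $\min(p,1/\delta)\ge C$,
\[
P_p\le\exp\big(-cN\log^{7/2}\min(p,1/\delta)\big).
\]
\end{corol}

\begin{proof}
The statements under \eqref{eq:window} follow from Theorem~\ref{thm:main}, and they give $\liminf P_p\ge q^N$. Conversely, suppose $\emptyset$ is a minimizer for some $\lambda>0$. By Lemma~\ref{lem:per}(iii), $X(Y)\ge0$ for every diagram $Y$ in the square of side $\lfloor p/2\rfloor$ at each corner. These $N$ events are independent, and the probability of each decreases to $q$ as $p\to\infty$. The last bound follows from \eqref{eq:persist} with $k=\lfloor\log_2\min(p/2,1/\delta)\rfloor$.
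\end{proof}

\section{Discussion}

Noise changes the clean theory of \cite{CGO} in three ways. It divides the threshold for $\lambda$ by $\mu$, it creates a second threshold at $2\theta p/\log p$, and it chips the corners. Between the two thresholds the restored image is asymptotically independent of $\lambda$, so no careful tuning is needed. The chips do not grow with the resolution. A majority vote over each module therefore returns the code with high probability, although a restoration that is correct at every pixel is very unlikely when the noise is strong.

We leave some questions open.
\begin{itemize}
\item \textbf{Coarser resolution.} For small $\delta$ one has $\theta\approx2\mu/\sigma^2$. This suggests that the condition $p\ge C\delta^{-10}$ in Corollary~\ref{cor:finitep} can be weakened to $\delta^2p\gg\log p$, with a larger error probability. Lemma~\ref{lem:count} is too crude to prove this.
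\item \textbf{The ends of the window.} We have not treated equality in \eqref{eq:window}. At the upper end we expect a Poisson number of one pixel thick errors along the edges.
\item \textbf{Correlated noise.} Blur makes neighboring variables dependent and weakens the signal near the corners. It would be interesting to know whether the exponents $3/2$, $5/2$ and $7/2$ survive.
\end{itemize}

\appendix

\section{Properties of sums over lower sets}

We rely on two published results. The first is the upright matching theorem, whose lower bound is due to Shor \cite{Shor} and whose upper bound is proved in \cite{LS,RT,CS}.

\begin{theorem}\label{thm:upright}
Let $Z_1,\dots,Z_n$ be independent uniform points of $[0,1)^2$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, and let $\Gamma_n:=\E\sup_A\sum_{Z_i\in A}\varepsilon_i$, where $A$ ranges over the lower sets of $[0,1)^2$. There are absolute constants $c,C>0$ such that for $n\ge2$,
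\[
c\sqrt n\log^{3/4}n\le\Gamma_n\le C\sqrt n\log^{3/4}n.
\]
\end{theorem}

This is usually stated for the expected number of points left over by a maximum matching of minus points to plus points above and to the right of them (cf. \cite{CS}). By the deficiency form of Hall's theorem, that number is $2\Gamma_n$.

The second is a comparison principle \cite[Lemma 4.6]{LT}. Let $(T_x)$ and $(U_x)$ be finite families of independent symmetric variables, and suppose $\Pp(|T_x|>u)\le K\Pp(|U_x|>u)$ for some $K\ge1$, all $x$ and all $u>0$. Then for all vectors $v_x$ in a normed space,
\begin{equation}\label{eq:compare}
\E\Big\|\sum_xT_xv_x\Big\|\le K\,\E\Big\|\sum_xU_xv_x\Big\|.
\end{equation}

\begin{lemma}\label{lem:rect}
Let $R$ be a rectangle of pixels whose sides $n_1\le n_2$ are powers of $2$. Let $(W_x)$ be independent and identically distributed with mean $0$, variance $1$ and $\E e^{W^2/\beta^2}\le2$. Let $M$ be the maximum of $W(Y)$ over the lower sets of $R$. Then
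\[
c\,|R|^{1/2}\log^{3/4}(2n_1)\le\E M\le C|R|^{1/2}\log^{3/4}(2n_1).
\]
\end{lemma}

\begin{proof}
Let $W'$ be an independent copy of $W$. Taking complements and rotating $R$ by a half turn shows that $\E\max_Y(-W(Y))=\E M$. With Jensen's inequality this gives
\begin{equation}\label{eq:sym}
\E M\le\E\max_Y(W-W')(Y)\le2\E M .
\end{equation}
The first inequality also holds for any subfamily of lower sets.

\emph{Upper bound.} Say $R$ has $n_1$ columns. Cut each column into $n_1$ cells of height $k:=n_2/n_1$. A lower set is the union of a lower set of cells and an initial part of one further cell in each column. The heights of these further cells are nonincreasing, so they can be chosen in at most $4^{n_1}$ ways. Let $V$ be $k^{-1/2}$ times the largest partial sum of $W$ in a cell, the empty sum included. Doob's inequality gives $\E e^V\le C$. The partly filled cells therefore contribute at most $\sqrt k\log(4^{n_1}C^{n_1})\le C|R|^{1/2}$ to $\E M$.

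For the full cells, let $T_x$ be $k^{-1/2}$ times the sum of $W-W'$ over the cell $x$. It is symmetric, and $\Pp(|T_x|>u)\le Ce^{-cu^2}$. Take a Poisson process of intensity $n_1^2$ on $[0,1)^2$ with fair signs, and let $U_x$ be the signed count in the cell $x$ of the $n_1\times n_1$ grid. The $U_x$ are independent and symmetric, and $\Pp(|U_x|\ge j)\ge e^{-1}2^{-j}/j!$ for integers $j\ge1$. So \eqref{eq:compare} applies with $K=K(\beta)$. Averaging Theorem~\ref{thm:upright} over the Poisson number of points, we find
\[
\E\max_Y|T(Y)|\le2K\,\E\max_YU(Y)\le Cn_1\log^{3/4}(2n_1),
\]
where $Y$ ranges over lower sets of cells. Multiplying by $\sqrt k$ and using \eqref{eq:sym} proves the upper bound.

\emph{Lower bound.} By H\"older's inequality and the fourth moment, a sum of $k$ independent copies of $W$, or of $W-W'$, has mean absolute value at least $c\sqrt k$. In particular $\E M\ge\E W(R)_+\ge c|R|^{1/2}$, so we may assume that $n_1$ is large.

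Let $m$ be the largest power of $2$ not exceeding $\sqrt{n_1}$. Put $h:=\lceil\log^{5/4}m\rceil$ and $n:=hm^2$. Place $2h$ independent fair signs in each cell of an $m\times m$ grid, and let $\Psi$ be the expected maximum of their sum over lower sets of cells.

Now lay this grid over the $n$ points of Theorem~\ref{thm:upright}. By Chernoff's bound, the probability that some cell has more than $2h$ points is at most $m^2e^{-h/3}\le1/n$. A lower set of $[0,1)^2$ cuts at most one cell on each diagonal, hence at most $2m$ cells. By Jensen's inequality, adding independent signs to the cells can only increase an expected maximum. Therefore $\Gamma_n\le\Psi+4mh+1$. Since $\sqrt h=o(\log^{3/4}m)$, Theorem~\ref{thm:upright} gives
\[
\Psi\ge c\,m\sqrt h\,\log^{3/4}m .
\]

Finally, cut $R$ into $m\times m$ equal cells. Each has $|R|/m^2\ge m^2\ge2h$ pixels, so it contains $2h$ disjoint groups of $k:=\lfloor|R|/(2hm^2)\rfloor$ pixels. The sum of $W-W'$ over a group is a fair sign times an independent modulus with mean at least $c\sqrt k$. Condition on these signs and apply Jensen's inequality. With \eqref{eq:sym} this yields
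\[
2\E M\ge c\sqrt k\,\Psi\ge c\,|R|^{1/2}\log^{3/4}(2n_1).\qedhere
\]
\end{proof}

\end{document}
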